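# On the Largest Neighborhood Where the Minimal Adversarial Perturbation Can Be Provably Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance of an input from the classification boundary measures its robustness exactly, but is hard to compute. Brau, Rossolini, Biondi and Buttazzo showed that it can be estimated within a factor $\rho>\sqrt2$ in a tubular neighborhood of the boundary. The radius $\sigma$ of that neighborhood is governed by the ratio $\kappa$ between the smallest gradient and the largest Hessian of the classifier. The best possible trade-off between $\rho$ and $\sigma$ remained unknown.

This paper determines that trade-off over all polynomial-time algorithms. For every $\rho>1$, the optimal radius is $\kappa(\rho+\sqrt{\rho^2-1})$ in the Euclidean norm, $\kappa(\rho-1)$ in the $\ell_\infty$ norm, and infinite in the $\ell_1$ norm. The first two radii are approached with a number of network passes independent of the dimension. Exceeding the Euclidean radius is NP-hard, even for networks with one hidden layer. Exceeding the $\ell_\infty$ radius is impossible unless NP = RP, so the iterated sign-gradient attack has the best worst-case estimation error at every distance.

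**Index Terms.** Adversarial Robustness, Deep Neural Networks, Verification Methods, Hardness of Approximation

## 1 Introduction

Small changes of the input can alter the prediction of a deep neural network. The norm $d(x)$ of the smallest such change is usually estimated by running an attack. An attack only gives an upper bound $t(x)\ge d(x)$, which says nothing about robustness until its error is bounded.

Brau et al. [1] gave such a bound for a line search along the gradient of a smooth classifier $f$. It takes the form

$$
t(x)/\rho<d(x)\le t(x). \tag{1}
$$

The second inequality always holds, and the first holds in the tube $\Omega_\sigma=\{x: d(x)<\sigma\}$. They expressed $\sigma$ through the coefficient

$$
\kappa=\frac{\inf\|\nabla f\|}{\sup\|\nabla^2 f\|},
$$

taken over a neighborhood of the boundary. Their analysis needs $\rho>\sqrt2$, and yields $\sigma\approx0.135\,\kappa$ at $\rho\approx1.461$. This leaves open whether better attacks, or verifiers that inspect the weights, can provide (1) much farther from the boundary.

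**This paper.** We find the exact limit. Consider the task of telling $d(x)\le r$ from $d(x)>R$, where $r\le R$. For each of the three usual norms there is a function $J_p$ such that the task takes polynomial time if $R>J_p(r)$ and is intractable if $R<J_p(r)$. The largest radius $\sigma_p^*(\rho)$ for (1) follows. In each row below, $\kappa$ is measured in the corresponding norm.

| Norm | $J_p(r)$ | $\sigma^*_p(\rho)$ | Method |
|---|---|---|---|
| $\ell_1$ | $r$ | $\infty$ | sparse search, then descent |
| $\ell_2$ | $r$ if $r\le\kappa$, and $\dfrac{r^2+\kappa^2}{2\kappa}$ otherwise | $\kappa\big(\rho+\sqrt{\rho^2-1}\big)$ | one fixed penalty, then descent |
| $\ell_\infty$ | $r+r^2/\kappa$ | $\kappa(\rho-1)$ | sign-gradient descent |

At $\rho=1.461$, the Euclidean radius is about $2.53\,\kappa$.

The contributions are the following.

- We give attacks that reach $J_p$ up to any factor $1+\varepsilon$.
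- We prove that $J_2$ and $J_\infty$ cannot be improved at any distance, even with full access to the weights.
- We show that $\kappa$ is a computational threshold in the Euclidean norm. Below it, a simple iteration converges linearly to the globally minimal perturbation. Above it, there is no approximation scheme unless P = NP.
- We show that, for every smooth classifier, any gap left by the penalty certificate becomes NP-hard to narrow once a shallow subnetwork on extra inputs is added.

Section 2 reviews earlier work. Section 3 describes the algorithms, and Section 4 bounds their error. Section 5 proves that the bounds are optimal, and Section 6 concludes.

## 2 Background and Related Works

### 2.1 Minimum adversarial perturbation problem

A binary classifier $f:\mathbb R^n\to\mathbb R$ predicts the sign of $f$. For an input with $f(x)>0$, let

$$
d(x)=\min\{\|\delta\| : f(x+\delta)\le0\}, \tag{MP}
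$$

and let $\delta^*$ denote a minimizer. Here $\|\cdot\|$ is an $\ell_p$ norm and $\|\cdot\|_*$ is its dual. We write $z^+=\max\{z,0\}$.

For fixed $0<r\le R$, the problem $\mathrm{Gap}_p(r,R)$ asks to distinguish $d(x)\le r$ from $d(x)>R$. An estimate satisfying (1) solves $\mathrm{Gap}_p(r,\rho r)$ for every $r<\sigma$.

### 2.2 Penalty and gradient methods

Carlini and Wagner [2] minimize $\|\delta\|_2^2+c\,f(x+\delta)^+$ and search for a suitable $c$. DeepFool [3] repeatedly linearizes the classifier. In the $\ell_\infty$ norm, the standard attack takes small steps along the sign of the gradient [4]. Madry et al. [5] gave experimental evidence that its projected version is essentially the strongest first-order attack.

### 2.3 Curvature-based bounds

A Hessian bound and a Taylor expansion at $x$ give upper and lower bounds on $d(x)$ [6], [7]. Singla and Feizi [8] obtain a stronger certificate by restricting the Lagrange multiplier of (MP) to the range where the Lagrangian is convex. They show that it is exact when the resulting point lies on the boundary. The underlying local convexity also appears in Polyak's work [9].

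### 2.4 Hardness results

Verifying and attacking ReLU networks are NP-hard [10], [11], and the minimal $\ell_1$ perturbation is hard to approximate within a logarithmic factor [12]. These reductions use nonsmooth networks and say nothing about a classifier with a given $\kappa$.

Classical lower bounds for smooth optimization hide a descent direction from a black-box algorithm [13]. They do not apply to an algorithm that reads the weights.

### 2.5 This work

Our algorithms use known components. The Euclidean one minimizes the objective of [2], at a single penalty, by prox-linear steps [14]. The square root of the minimum is the primal form of the certificate of [8]. The $\ell_1$ algorithm uses Maurey's sampling argument, in the spirit of approximation schemes on the simplex [15].

On the hardness side, we borrow the Label Cover subspace of [16], [17], and the recovery of NP witnesses by list decoding [18]. What is new is the curves $J_2$ and $J_\infty$, together with reductions that match them with no loss in the constants.

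## 3 Boundary Distance via Descent Algorithms

### 3.1 Preliminaries

An instance of $\mathrm{Gap}_p(r,R)$ comes with constants $L,m>0$. The following assumptions hold on the closed ball $\Omega$ of radius $2R$ around $x$.

**Assumption A.** $\|\nabla f(y)-\nabla f(y')\|_*\le L\|y-y'\|$ for all $y,y'\in\Omega$.

**Assumption B.** $\|\nabla f(y)\|_*\ge m$ for all $y\in\Omega$.

We set $\kappa=m/L$. Neither compactness of the boundary nor uniqueness of the closest point is assumed.

After replacing $f$ with $y\mapsto (L/m^2)f(x+\kappa y)$, **we assume from now on that $x=0$ and $L=m=\kappa=1$**, and we write $d=d(0)$. Assumption A gives

$$
|f(v)-f(u)-\nabla f(u)^T(v-u)|\le\tfrac12\|v-u\|^2\qquad(u,v\in\Omega). \tag{2}
$$

### 3.2 The three strategies

Each strategy picks a starting point and then follows the steepest descent direction. This is a unit vector $\nu(y)$ with $\nabla f(y)^T\nu(y)=-\|\nabla f(y)\|_*$. For $p=\infty$, it is $-\operatorname{sgn}\nabla f(y)$.

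**Algorithm 1.** The inputs are $f$, the radii $r\le R$, and an integer $k\ge1$.

1. Choose a starting point $u$.
   - If $p=\infty$, take $u=0$.
   - If $p=2$, take $u=u_k$, where $u_0=0$ and
   $$
   u_{i+1}=\frac{u_i}2-\lambda_i\nabla f(u_i),\qquad
   \lambda_i=\operatorname{clip}_{[0,1/2]}\frac{f(u_i)-\frac12\nabla f(u_i)^Tu_i}{\|\nabla f(u_i)\|_2^2}. \tag{3}
   $$
   - If $p=1$, let $u$ minimize $f$ among all averages of $k$ vectors from $\{0,\pm re_1,\dots,\pm re_n\}$, with repetitions allowed.
2. Set $h=\min\{1,r\}/k$ and $y=u$. While $f(y)>0$, replace $y$ with $y+h\nu(y)$.
3. Report failure as soon as $\|u\|$ plus the length traveled exceeds $R$. Otherwise return $y$.

A returned point is always an adversarial perturbation of norm at most $R$.

## 4 Bounding the Estimation Error

Throughout this section, $d\le r\le R$.

### 4.1 Length of the descent

The first lemma holds in every norm. Its second part rests on a balance: a large initial gradient allows a large value $f(0)$, but it also speeds up the first steps.

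**Lemma 1 (Descent Length).** *Let $0<h\le1$. Step 2, started at $u$, reaches $\{f\le0\}$ after a length of at most*

1. *$(1+h)f(u)^++h$, for any $u$;*
2. *$(1+h)(d+d^2)+h$, if $u=0$;*

*provided that the ball of that radius around $u$ lies in $\Omega$.*

*Proof.* By (2), a step from $y$ decreases $f$ by at least $h\|\nabla f(y)\|_*-h^2/2\ge h(1-h/2)$. Since $(1+h)(1-h/2)\ge1$, the first claim follows. The additive $h$ accounts for rounding up the number of steps.

For the second claim, let $G=\|\nabla f(0)\|_*$. Applying (2) to $0$ and $\delta^*$ gives $f(0)\le Gd+d^2/2$. After $i$ steps, the gradient has dual norm at least $\max\{1,G-ih\}$. Hence a path of length $T\ge d$ decreases $f$ by at least

$$
T(1-h/2)+\int_0^T(G-1-s)^+\,ds\ \ge\ T(1-h/2)+(G-1)d-d^2/2 .
$$

The right side is at least $Gd+d^2/2$ as soon as $T(1-h/2)\ge d+d^2$. ∎

### 4.2 Quality of the starting points

For $p=2$, define the penalized objective

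$$
\Phi(u)=\|u\|^2+2f(u)^+ .
$$

In the original units, the penalty is $c=2/L$. Note that $\Phi(\delta^*)=d^2$.

**Lemma 2 (Penalty Step).** *The iterates (3) stay in $\Omega$ and satisfy*

$$
\Phi(u_{i+1})+2\|u_{i+1}-\delta^*\|^2\le d^2+2\|u_i-\delta^*\|^2 . \tag{4}
$$

*Moreover, $\Phi(u_k)\le(1+2/k)d^2$.*

*Proof.* Consider the model

$$
\Psi_u(v)=\|v\|^2+\|v-u\|^2+2\big(f(u)+\nabla f(u)^T(v-u)\big)^+ .
$$

The optimality condition for $\Psi_{u_i}$ shows that (3) is its minimizer. Since $\Psi_u-2\|\cdot\|^2$ is convex,

$$
\Psi_{u_i}(u_{i+1})+2\|v-u_{i+1}\|^2\le\Psi_{u_i}(v)\qquad\text{for all }v. \tag{5}
$$

By (2), for $u,v\in\Omega$,

$$
\Phi(v)\le\Psi_u(v)\le\Phi(v)+2\|v-u\|^2. \tag{6}
$$

We claim that $\Psi_{u_i}(u_{i+1})\le3d^2$ for all $i$. This implies $\|u_{i+1}\|\le\sqrt3\,d$, and hence $u_{i+1}\in\Omega$. For $i=0$, the claim follows from $\Psi_0(u_1)\le\Psi_0(\delta^*)\le3d^2$. For $i\ge1$, it follows inductively from

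$$
\Psi_{u_i}(u_{i+1})\le\Psi_{u_i}(u_i)=\Phi(u_i)\le\Psi_{u_{i-1}}(u_i).
$$

Together with (6), this chain also shows that $\Phi(u_i)$ is nonincreasing.

Now (5) and (6) at $v=\delta^*$ give (4). Summing (4) over $i<k$ gives $k\Phi(u_k)\le(k+2)d^2$. ∎

**Lemma 3 (Sparse Start).** *For $p=1$, the starting point satisfies $\|u\|\le r$ and $f(u)\le2r^2/k$.*

*Proof.* Since $\|\delta^*\|_1\le r$, there are independent random vectors $X_1,\dots,X_k$ in $\{0,\pm re_1,\dots,\pm re_n\}$ with mean $\delta^*$. The martingale

$$
Y_j=\delta^*+\frac1k\sum_{i\le j}(X_i-\delta^*)
$$

stays in the ball of radius $r$, and its increments have norm at most $2r/k$. By (2), $\mathbb Ef(Y_{j+1})\le\mathbb Ef(Y_j)+2r^2/k^2$. Thus $\mathbb Ef(Y_k)\le2r^2/k$, and $Y_k$ is always one of the candidates examined. ∎

**Theorem 1 (Distance Estimation).** *Let $p\in\{1,2,\infty\}$, $0<\varepsilon\le1$, and $R=(1+\varepsilon)J_p(r)$. Take $k=\lceil6/\varepsilon\rceil$ for $p\in\{2,\infty\}$, and $k=\lceil(1+4r)/\varepsilon\rceil$ for $p=1$. If $d\le r$, then Algorithm 1 returns an adversarial perturbation of norm at most $R$.*

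*The algorithm uses $O(k(1+r)^2)$ forward and backward passes. For $p=1$, it uses at most $(2n+1)^k$ further forward passes.*

*Proof.* We bound $\|u\|$ plus the descent length by $R$. This also places the balls required by Lemma 1 inside $\Omega$. Note that $h\le1/k$ and $h\le J_p(r)/k$.

For $p=\infty$, Lemma 1 gives the bound $(1+2/k)J_\infty(r)$.

For $p=1$, Lemmas 1 and 3 give the bound $r+4r^2/k+r/k$.

For $p=2$, put $a=\|u_k\|$ and $s=\sqrt{\Phi(u_k)}$, so that $a\le s$. Then

$$
\|u_k\|+f(u_k)^+=a+\frac{s^2-a^2}{2}\le J_2(s),
$$

because the middle expression is largest at $a=\min\{s,1\}$. The function $J_2(s)$ is increasing and $J_2(s)/s^2$ is decreasing. Lemma 2 therefore gives $J_2(s)\le(1+2/k)J_2(r)$. By Lemma 1, the total is at most

$$
\big[(1+1/k)(1+2/k)+1/k\big]J_2(r)\le(1+6/k)J_2(r).
$$

Finally, the descent takes at most $R/h+1=O(k(1+r)^2)$ steps. ∎

Hence $\mathrm{Gap}_p(r,R)$ is solvable in polynomial time whenever $R>J_p(r)$. Appendix B discusses finite precision.

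### 4.3 Exact recovery below $\kappa$

In the Euclidean norm, the iteration finds the minimal perturbation itself when $d<\kappa$.

**Corollary 1.** *If $p=2$ and $d<1$, then $\|u_k-\delta^*\|^2\le\big(\tfrac{2}{3-d}\big)^kd^2$.*

*Proof.* The point $\delta^*$ minimizes $f$ on the ball of radius $d$. Hence $\nabla f(\delta^*)=-\delta^*/\theta$, where $\theta=d/\|\nabla f(\delta^*)\|\le d<1$. Using $f^+\ge\theta f$ and (2), every $u\in\Omega$ satisfies

$$
\Phi(u)\ge\|u\|^2+2\,\delta^{*T}(\delta^*-u)-\theta\|u-\delta^*\|^2=d^2+(1-\theta)\|u-\delta^*\|^2 .
$$

Substituting this into (4) gives $(3-\theta)\|u_{i+1}-\delta^*\|^2\le2\|u_i-\delta^*\|^2$. ∎

### 4.4 Multi-class classifiers

For an input of class $l$, the distance from the boundary is the smallest of the distances for the binary classifiers $f_l-f_j$, $j\ne l$. Suppose that each of these satisfies Assumptions A and B. Running Algorithm 1 on each, as in the Closest Boundary strategy of [1], gives the guarantee of Theorem 1. The lower bounds below already hold for two classes.

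## 5 Optimality of the Bounds

Networks in this section have rational parameters and may include a linear skip term. The basic activation is the smooth rectifier of [19], shifted and scaled as

$$
S(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ z-1/2&z\ge1.\end{cases}
$$

The Euclidean results also hold for softplus, GELU, SiLU, sigmoid and tanh.

### 5.1 The Euclidean norm

We build a network $P$ that is nearly zero when a given formula is unsatisfiable. When the formula is satisfiable, $P$ grows in one direction almost as fast as its curvature allows.

A Label Cover instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[N]\to[N']$, one for each edge $e$ and endpoint $v$. A labeling $A:V\to[N]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(A(u))=\pi_{e,v}(A(v))$.

**Theorem 2 (Smooth Label Cover [16], [17]).** *For every $\zeta>0$ there is an integer $\Delta$ such that, for every $\gamma>0$, there are constants $N,N'$ with the following property. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\zeta$. This holds for instances in which:*

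1. *every fiber of every $\pi_{e,v}$ has at most $\Delta$ elements;*
2. *for each $v$ and $a\ne b$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(b)$;*
3. *every set of $\mu|V|$ vertices spans at least $\mu^2|E|/2$ edges.*

Call the two cases YES and NO. Let $\mathcal H$ be the subspace of vectors $z=(z_v)_{v\in V}$, with $z_v\in\mathbb R^N$, such that

$$
\sum_{a\in\pi_{e,u}^{-1}(j)}z_{u,a}=\sum_{a\in\pi_{e,v}^{-1}(j)}z_{v,a}
\qquad\text{for all } e=\{u,v\}\text{ and } j\in[N'].
$$

The next lemma is the decoding argument of [16], [17], included for completeness.

**Lemma 4 (Few Peaks).** *Given $\tau,M,\mu>0$, one can choose $\zeta$ and $\gamma$ so that the following holds in every NO instance. For each $z\in\mathcal H$, fewer than $\mu|V|$ vertices satisfy both $\|z_v\|_\infty\ge\tau$ and $\|z_v\|_2\le M$.*

*Proof.* Put $\ell=16M^2/\tau^2$. Choose $\zeta\le\mu^2/(4\ell^2)$, which fixes $\Delta$. Then choose $\gamma\le\mu^2/(4\ell^2\Delta^4)$.

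Suppose that the set $U$ of such vertices has size at least $\mu|V|$. For $v\in U$, let

$$
A_v=\{a:|z_{v,a}|\ge\tau/4\},\qquad A'_v=\{a:|z_{v,a}|\ge\tau/(4\Delta)\}.
$$

Then $|A_v|\le\ell$ and $|A'_v|\le\ell\Delta^2$. By property 2, at most $\gamma\ell^2\Delta^4|E|$ edges have an endpoint $v\in U$ at which $\pi_{e,v}$ is not injective on $A'_v$. By property 3, at least $\mu^2|E|/4$ edges inside $U$ remain.

Take a remaining edge $e=\{u,v\}$ and a label $a$ with $|z_{u,a}|\ge\tau$. The other labels in its fiber lie outside $A'_u$, so the fiber sum has absolute value at least $3\tau/4$. The matching fiber at $v$ has the same sum and contains at most one element of $A'_v$. It therefore contains a label $b$ with $|z_{v,b}|\ge\tau/2$.

Now label each $v\in U$ uniformly and independently from $A_v$. Every remaining edge is satisfied with probability at least $1/\ell^2$. Some labeling thus satisfies a fraction at least $\zeta$ of all edges, a contradiction. ∎

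Lemma 4 does not control vectors whose mass sits on few vertices. The next construction handles them by probing each block at many scales. A basis vector activates neurons at every scale, a flat vector matters at only one, and a very long vector saturates all of them.

**Lemma 5 (Hidden Curvature).** *For every $\eta>0$, there is a polynomial-time map from Boolean formulas to networks $P$ with one hidden layer such that, in the Euclidean norm:*

1. *$\nabla P$ is $1$-Lipschitz on the whole space;*
2. *if the formula is satisfiable, then $P(w^*)\ge\frac12-\eta$ for some $\|w^*\|\le1$;*
3. *otherwise, $|P(w)|\le\eta(1+\|w\|^2)$ for all $w$.*

*Proof.* We treat the activation $S$ here, and the others in Appendix A. Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. Put $\psi(z)=S(z-\varepsilon)$, so that

$$
0\le\psi(z)\le\min\{z^2,\ |z|,\ z^4/\varepsilon^2\}. \tag{7}
$$

For $1\le i\le1/\varepsilon$, let $B_i=\varepsilon^{-5i}$. Let $\xi^{(i)}\in\mathbb R^N$ have independent coordinates, equal to $1$ with probability $1/(B_i+1)$ and to $-1/B_i$ otherwise. Each coordinate has mean $0$, variance $1/B_i$, and fourth moment at most $1/B_i$. Define

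$$
G_i(y)=B_i\,\mathbb E\,\psi(y^T\xi^{(i)}),\qquad G=\varepsilon\sum_iG_i .
$$

Reduce the formula to Label Cover with the parameters given by Lemma 4 for

$$
\tau=\varepsilon^2,\qquad M=\sqrt{B_{1/\varepsilon}}\,/\varepsilon,\qquad\mu=\varepsilon/M^2 .
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal H$, which is a rational matrix. Choose a rational $c>0$ with $(1-\varepsilon)c^2\le|V|\le c^2$, and set

$$
P(w)=c^{-2}\sum_{v\in V}G(z_v),\qquad z=c\,\Pi w .
$$

*Curvature.* Each expectation has $2^N$ terms, and $N$ is constant. Hence $P(w)=\sum_ja_j\psi(w_j^Tw)$ has $O(|V|)$ neurons, with $a_j>0$. Since $B_i\,\mathbb E\,\xi^{(i)}\xi^{(i)T}=I$,

$$
\sum_ja_jw_jw_j^T=\Pi,\qquad\sum_ja_j\le B_{1/\varepsilon}. \tag{8}
$$

As $\psi'$ is $1$-Lipschitz, the first identity and the Cauchy–Schwarz inequality prove claim 1.

*YES case.* Let $z_v=e_{A(v)}$ for a labeling $A$ that satisfies all edges. Then $z\in\mathcal H$, and $w^*=z/c$ has norm at most $1$. Since $G_i(e_a)=\frac{B_i}{B_i+1}\psi(1)$,

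$$
P(w^*)\ge(1-\varepsilon)^2\psi(1)=(1-\varepsilon)^4/2 .
$$

*NO case.* Write $s=\|y\|_2$. The three bounds in (7) give, respectively,

$$
G_i(y)\le s^2,\qquad G_i(y)\le\sqrt{B_i}\,s,\qquad G_i(y)\le\frac{s^2}{\varepsilon^2}\Big(\|y\|_\infty^2+\frac{3s^2}{B_i}\Big). \tag{9}
$$

There are three kinds of blocks $y=z_v$.

- *Long blocks, with $s>M$.* The second bound gives $G(y)\le\varepsilon s^2$.
- *Flat blocks, with $\|y\|_\infty<\varepsilon^2$.* The last two bounds give $G_i(y)\le4\varepsilon s^2$ unless $s^2\in(\varepsilon^3B_i,\ \varepsilon^{-2}B_i)$. These intervals are disjoint, so at most one index is exceptional. Applying the first bound to that index gives $G(y)\le5\varepsilon s^2$.
- *All other blocks.* Here $G(y)\le M^2$, and by Lemma 4 there are fewer than $\mu|V|$ of them.

Therefore $0\le P(w)\le5\varepsilon\|w\|^2+\varepsilon$. A small enough $\varepsilon$ gives claims 2 and 3. ∎

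The lemma can be applied on top of any classifier. Define

$$
r_f=\min_u\sqrt{\|u\|^2+2f(u)^+}\ \le\ d_f ,
$$

where $d_f$ is the distance of $0$ from the boundary of $f$. This is the penalty certificate. If $\nabla f$ is globally $1$-Lipschitz, the proof of Lemma 2, with a minimizer of $\Phi$ in place of $\delta^*$, gives $r_f^2\le\Phi(u_k)\le(1+2/k)r_f^2$. Thus $r_f$ is easy to compute. The next theorem shows that certifying any larger radius is hard.

**Theorem 3 (Optimality of the Penalty Certificate).** *Fix any $f$ with a globally $1$-Lipschitz gradient and $f(0)>0$. Fix radii with $r_f<r\le R<d_f$. It is NP-hard to distinguish $d_F\le r$ from $d_F>R$ for classifiers*

$$
F(y,w)=f(y)-s^2P(w/s),
$$

*where $s$ is a constant and $P$ has one hidden layer. These classifiers have a globally $1$-Lipschitz gradient and satisfy $\|\nabla F(y,w)\|\ge\|\nabla f(y)\|$.*

*Proof.* Choose $u$ with $\Phi(u)<r^2$, and a rational $s>0$ with

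$$
2f(u)^+<s^2<r^2-\|u\|^2 .
$$

Take $P$ from Lemma 5. The two terms of $F$ depend on disjoint variables, which gives both regularity claims.

If the formula is satisfiable, the point $(u,sw^*)$ has norm less than $r$. For small $\eta$,

$$
F(u,sw^*)\le f(u)-s^2(\tfrac12-\eta)<0 .
$$

If it is unsatisfiable, then $|F(y,w)-f(y)|\le\eta(s^2+R^2)$ on the closed ball of radius $R$. Since $R<d_f$, the function $f$ has a positive minimum there. Hence $d_F>R$ for small $\eta$. ∎

**Corollary 2.** *If $r\le R<J_2(r)$, then $\mathrm{Gap}_2(r,R)$ is NP-hard for networks with one hidden layer that satisfy Assumptions A and B on the whole space.*

*Proof.* The hypothesis forces $r>1$. Choose a rational $D\in(R,J_2(r))$ and let $f(y)=D-y$ on $\mathbb R$. Then $|f'|=1$, $d_f=D>R$, and $r_f^2\le\Phi(1)=2D-1<r^2$. Apply Theorem 3. ∎

For the activation $S$, both assumptions can be checked from the weights. Assumption A follows from the matrix identity in (8), and Assumption B from the skip term. The hardness therefore persists when $\kappa$ is itself certified.

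### 5.2 The $\ell_\infty$ norm

Adding curvature on separate inputs would only give the curve $r+r^2/2$. To match Lemma 1, the classifier must flatten along the visible descent direction and steepen along a hidden one. The two directions must also have almost the same initial slope. We use the all-ones vector and a copy of it with a small hidden set of signs flipped.

The first lemma describes the classifier as a function of two averages.

**Lemma 6 (Reflection).** *Let $g$ be a polynomial whose second derivative is nonincreasing on an interval $I$, with values in $[0,1]$. On $I^2$, define*

$$
H(a,b)=\begin{cases}g(a)&b\ge a,\\[2pt] 2g\big(\frac{a+b}2\big)-g(b)&b\le a.\end{cases}
$$

*Then $\nabla H$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Moreover, $H(a,b)=g(a)-((a-b)^+)^2Q(a,b)$ for a polynomial $Q$.*

*Proof.* The polynomial $g(a)+g(b)-2g(\frac{a+b}2)$ is divisible by $(a-b)^2$. This gives $Q$ and shows that $H$ is $C^1$.

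In the coordinates $\alpha=(a+b)/2$ and $\beta=(a-b)/2$, the $\ell_\infty$ norm becomes $|\alpha|+|\beta|$. It therefore suffices to bound each second partial derivative in these coordinates by $1$ in absolute value. For $\beta<0$, all of them equal $g''(a)$. For $\beta>0$,

$$
H_{\alpha\alpha}=2g''(\alpha)-g''(b),\qquad H_{\alpha\beta}=g''(b),\qquad H_{\beta\beta}=-g''(b).
$$

Since $b<\alpha$, we have $0\le g''(\alpha)\le g''(b)\le1$. All three values thus lie in $[-1,1]$. ∎

The hidden set will encode a satisfying assignment. Write $a(v)$ for the mean of the coordinates of $v\in\mathbb R^n$.

**Lemma 7 (Decodable Sets).** *Fix $\Lambda\ge1$, $\varepsilon\in(0,1)$, and $q=2^{-j}$ with $j\ge2$. For each $\lambda$, there are $n=O(\lambda^3)$ and polynomial-time computable sets $Z_y\subset[n]$ of size $qn$, indexed by $y\in\{0,1\}^\lambda$, with the following property. Let $b_y(v)$ be the mean of $v$ on $Z_y$. Given a rational $v\in[-\Lambda,\Lambda]^n$, one can compute in polynomial time a list containing every $y$ with $a(v)-b_y(v)\ge\varepsilon/2$.*

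*Proof.* Put $\ell=16\Lambda^2/(q\varepsilon^2)$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|>64\Lambda^2\ell\lambda/\varepsilon^2$, and fix $A\subset\mathbb F$ of size $q|\mathbb F|$. Let $Y$ be the polynomial with coefficient vector $y$. Index the coordinates by $\mathbb F^3$ and set

$$
Z_y=\{(s,\omega_1,\omega_2):\ \omega_1Y(s)+\omega_2\in A\}.
$$

For $c\in\mathbb F$, let $\chi_c(\omega)=1-q^{-1}\mathbf 1[\omega_1c+\omega_2\in A]$. Under the uniform measure on $\mathbb F^2$, these functions are centered and pairwise independent. They satisfy $\mathbb E\chi_c^2\le1/q$ and $\mathbb E|\chi_c|\le2$. Writing $v_s$ for the block of $v$ indexed by $s$,

$$
a(v)-b_y(v)=\mathbb E_s\langle v_s,\chi_{Y(s)}\rangle .
$$

Mark the pair $(s,c)$ if $\langle v_s,\chi_c\rangle\ge\varepsilon/4$. By Bessel's inequality, at most $\ell|\mathbb F|$ pairs are marked. Each inner product is at most $2\Lambda$. So if $a(v)-b_y(v)\ge\varepsilon/2$, the graph of $Y$ contains at least $\varepsilon|\mathbb F|/(8\Lambda)>\sqrt{\lambda\ell|\mathbb F|}$ marked pairs.

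The Guruswami–Sudan algorithm [20] lists, in polynomial time, all polynomials of degree below $\lambda$ through more than $\sqrt{\lambda K}$ of $K$ given distinct points of $\mathbb F^2$. Apply it to the marked pairs. ∎

Take $g$ and $H$ as in Lemma 6, with rational coefficients, and let $\Lambda$ and $\varepsilon$ be rational. To a formula in $\lambda$ variables with at most one satisfying assignment, associate

$$
F(v)=\begin{cases}g(a(v))&\text{if the formula is unsatisfiable},\\ H\big(a(v),\,b_y(v)+\varepsilon\big)&\text{if $y$ is its satisfying assignment}.\end{cases} \tag{10}
$$

This function can be evaluated without knowing $y$ in advance, because any input at which $y$ matters reveals it.

**Lemma 8 (Exact Simulation).** *From the formula, one can construct in polynomial time a network with activation $S$ that equals $F$ on $[-\Lambda,\Lambda]^n$.*

*Proof.* We have $z=S(z+\frac12)-S(\frac12-z)$, and $(z^+)^2=2K^2S(z/K)$ for $|z|\le K$. Networks can therefore compute sums and products of bounded quantities exactly. In particular, they simulate Boolean circuits through the gate $1-zz'$, which preserves $[0,1]$. They also compute the step $T(z)=S(z)-S(z-1)\in[0,1]$, which is $0$ for $z\le0$ and $1$ for $z\ge2$.

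To round the input, we use shifted grids. Put $h=\varepsilon/4$ and $\tau=h/(4(n+1))$. For $0\le j\le n$, let

$$
\Gamma_j=h\big(\mathbb Z+\tfrac j{n+1}\big)\cap[-\Lambda-h,\Lambda+h],
$$

$$
\theta_j(v)=\prod_{i\le n}\ \prod_{\gamma\in\Gamma_j}\Big[T\Big(\frac{2(v_i-\gamma)}\tau-2\Big)+T\Big(\frac{2(\gamma-v_i)}\tau-2\Big)\Big]\in[0,1].
$$

If $\theta_j(v)>0$, every coordinate is more than $\tau$ away from $\Gamma_j$. If every coordinate is at least $2\tau$ away, then $\theta_j(v)=1$. Each coordinate is closer than $2\tau$ to at most one of the $n+1$ grids, so some $\theta_j(v)$ equals $1$. Hence the weights $\omega_j=\theta_j\prod_{i<j}(1-\theta_i)$ sum to $1$.

For each $j$, compute the numbers $T((v_i-\gamma)/\tau+1)$ for $\gamma\in\Gamma_j$. When $\theta_j(v)>0$, these are exact comparison bits. They determine a rational $\hat v\in[-\Lambda,\Lambda]^n$ with $\|\hat v-v\|_\infty\le h$.

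Feed these bits to a circuit that runs Lemma 7 on $\hat v$ and tests each listed assignment. If it finds the satisfying assignment $y$, the circuit outputs $e_j=1$ and the indicator vector $z_j$ of $Z_y$. Otherwise it outputs zeros. Put

$$
b_j=\frac{z_j^Tv}{qn}+\varepsilon,\qquad F_j=g(a(v))-e_j\big((a(v)-b_j)^+\big)^2Q(a(v),b_j).
$$

We claim that $F_j=F(v)$ whenever $\theta_j(v)>0$. This is immediate if $y$ is found or the formula is unsatisfiable. If $y$ exists but is not found, then $a(v)-b_y(v)<\varepsilon/2+2h=\varepsilon$, and both sides equal $g(a(v))$.

Thus $F=\sum_j\omega_jF_j$ on the cube. All multiplied quantities are bounded, including when $\theta_j=0$, so this expression is a network of polynomial size. ∎

**Theorem 4 (Optimality of Sign-Gradient Descent).** *Let $r\le R<r+r^2$. Unless NP = RP, no polynomial-time algorithm solves $\mathrm{Gap}_\infty(r,R)$ for networks with activation $S$. This holds even if Assumptions A and B are promised on a ball of any fixed radius $\Lambda\ge2R$.*

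*Proof.* We may take $\Lambda$ to be a positive integer. Choose a rational $D$ with $R+r^2/2<D<r+3r^2/2$, and let

$$
g_*(z)=D-z+\tfrac12\big((r-z)^+\big)^2-\tfrac12r^2 .
$$

Then

$$
g_*(R)=D-R-r^2/2>0,\qquad 2g_*(0)-g_*(-r)=D-r-3r^2/2<0. \tag{11}
$$

On $I=[-\Lambda-1,\Lambda+1]$, let $g''$ be a Bernstein polynomial of the step $\mathbf 1[z<r]$. It is nonincreasing, takes values in $[0,1]$, and tends to the step in $L^1$ as its degree grows. Determine $g$ by $g(0)=D$ and $g'(\Lambda+1)=-1/(1-2q)$. Then $g'\le-1/(1-2q)$ on $I$. Also $g\to g_*$ in $C^1(I)$ as the degree grows and $q\to0$.

By (11), we can fix the degree, $q$ and $\varepsilon$ so that $\varepsilon<r$ and

$$
g(R)>0,\qquad 2g(\varepsilon/2-qr)-g(\varepsilon-r)<0. \tag{12}
$$

Let $F$ be given by (10), and realize it by Lemma 8.

*Assumption A.* The map $v\mapsto(a(v),b_y(v))$ does not increase the $\ell_\infty$ norm, so Lemma 6 applies. In the unsatisfiable case, $|g''|\le1$ suffices.

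*Assumption B.* Where $F=g(a)$, its derivative along the all-ones vector is $g'(a)\le-1$. Elsewhere, put $b=b_y(v)+\varepsilon$ and $\alpha=(a+b)/2>b$. Let $v^*=\mathbf 1-2\cdot\mathbf 1_{Z_y}$, which has $a(v^*)=1-2q$ and $b_y(v^*)=-1$. By convexity of $g$, the derivative of $F$ along $v^*$ satisfies

$$
g'(b)-2q\,g'(\alpha)\le(1-2q)g'(\alpha)\le-1 .
$$

Both directions have unit $\ell_\infty$ norm, so $\|\nabla F\|_1\ge1$.

*The gap.* We have $F(0)=D>0$. If the formula is unsatisfiable, then $F\ge g(R)>0$ on the ball of radius $R$, so $d>R$. If it has one satisfying assignment, then $F(rv^*)<0$ by (12), so $d\le r$.

An algorithm for the gap problem would thus separate unsatisfiable from uniquely satisfiable formulas. By the Valiant–Vazirani theorem [21], doing so in polynomial time implies NP = RP. ∎

### 5.3 The largest $\sigma$

We now return to the original units and to inequality (1).

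**Theorem 5 (Largest Tubular Neighborhood).** *For $\rho>1$, let*

$$
\sigma_1^*=\infty,\qquad\sigma_2^*=\kappa\big(\rho+\sqrt{\rho^2-1}\big),\qquad\sigma_\infty^*=\kappa(\rho-1).
$$

*Fix $\sigma/\kappa$, and consider classifiers that satisfy Assumptions A and B within distance $2\rho\sigma$ of the input.*

1. *If $\sigma<\sigma_p^*$, an estimate satisfying (1) is obtained from $O(1+\log^+(\sigma/d))$ polynomial-time runs of Algorithm 1.*
2. *If $\sigma>\sigma_p^*$, no polynomial-time algorithm computes such an estimate, unless P = NP for $p=2$, or NP = RP for $p=\infty$.*

*Proof.* The ratio $J_p(r)/r$ is nondecreasing. It is below $\rho$ for $r<\sigma_p^*$ and above $\rho$ for $r>\sigma_p^*$.

For the first claim, choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2J_p(\sigma)/\sigma\le\rho$. For $i=0,1,\dots$, run Algorithm 1 with $r_i=\sigma(1+\varepsilon)^{-i}$ and $R_i=(1+\varepsilon)J_p(r_i)$. Stop at the first failure, which occurs at the latest when $R_i<d$. Let $t$ be the norm of the last perturbation returned, or $\infty$ if there is none. Then $t\ge d$ always.

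If $d<\sigma$, Theorem 1 shows that the first failure has index $i\ge1$ and that $d>r_i$. Hence $t\le R_{i-1}\le\rho r_i<\rho d$.

For the second claim, take $r\in(\sigma_p^*,\sigma)$. The estimate would solve $\mathrm{Gap}_p(r,\rho r)$ with $\rho r<J_p(r)$. Apply Corollary 2 or Theorem 4. ∎

## 6 Conclusions

This paper determined how far from the classification boundary the minimal adversarial perturbation can be estimated within a prescribed factor, given the regularity coefficient of [1]. In the Euclidean norm, the problem is tractable to any accuracy up to distance $\kappa$. Beyond it, the best factor is $\frac12(d/\kappa+\kappa/d)$. In the $\ell_\infty$ norm, the best factor is $1+d/\kappa$ at every distance. In both norms, simple gradient methods match every polynomial-time method in the worst case.

The lower bounds concern worst-case networks, and further information about a trained model may allow better estimates. Three questions remain open: the curve $J_p$ for other values of $p$, the complexity exactly on the curve, and whether the $\ell_\infty$ bound holds for shallow networks assuming only P ≠ NP.

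## Appendix A: Lemma 5 for Other Activations

We first replace $\psi$ with a smooth, compactly supported $\psi_0$ such that

$$
0\le\psi_0\le\psi,\qquad\sup|\psi_0''|<1,\qquad\psi_0(1)\ge\psi(1)-\varepsilon .
$$

Convolve $\psi$ with a smooth probability density supported in $(0,h)$. Since $\psi$ is nondecreasing, the result is at most $\psi$. Its second derivative lies in $[0,1]$, and it is affine for large arguments. Multiply it by $(1-h)\chi(hz)$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Where the cutoff varies, the second derivative of the product is $O(h)$. A small $h$ gives $\psi_0$.

Let $\varphi$ be the activation. Let $K$ be its first finite difference for sigmoid and tanh, and its second finite difference for softplus, GELU and SiLU. Then $K$ is integrable, has nonzero integral, and has bounded derivatives up to order three. Normalize it so that $\int K=1$, and put $K_b(z)=K(z/b)/b$.

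As $b\to0$, the convolution $\psi_0*K_b$ tends to $\psi_0$ uniformly on $\mathbb R$, together with its first two derivatives. For a fixed rational $b$, the Riemann sums of this convolution converge in the same sense. They are finite sums because $\psi_0$ has compact support. After rounding their coefficients, we obtain a one-hidden-layer $\varphi$-network $\tilde\psi$ of constant size with

$$
\sup|\tilde\psi''|\le1,\qquad\sup|\tilde\psi-\psi_0|\le\varepsilon/B_{1/\varepsilon}.
$$

Use $\tilde\psi$ in place of $\psi$ in the definition of $P$. By (8), the gradient remains $1$-Lipschitz, and the network differs by at most $\varepsilon$ from the function built with $\psi_0$. That function lies between $0$ and the original $P$, and in the YES case it is at least $(1-\varepsilon)^2\psi_0(1)$ at $w^*$. All three claims of Lemma 5 follow for small $\varepsilon$.

## Appendix B: Finite Precision

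For fixed $r$ and $R>J_p(r)$, Algorithm 1 takes a constant number of sequential steps. Suppose that values and gradients are computed within an error $\eta$.

The model $\Psi_u$ built from the computed data satisfies (5) exactly, and satisfies (6) up to $O(\eta)$. The sparse search selects a value within $2\eta$ of the minimum. With polynomially many bits, one obtains a descent direction of norm at most $1$ and slope at most $-\|\nabla f\|_*+O(\eta)$.

Stop the descent when the computed value is at most $-\eta$. This guarantees $f\le0$ and, for small $\eta$, costs at most one further step. The bounds of Theorem 1 thus increase by $O(h+\eta)$. The strict inequality $R>J_p(r)$ absorbs this increase when $k$ is large and $\eta$ is small.
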